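\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\EE}{\mathcal E}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}

\begin{document}

\title{A Leapfrog FISTA Variant with the Optimal Linear Rate\\ for Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The C-FISTA algorithm of Garner and Zhang minimizes $H(B(x))+R(x)$ at an accelerated linear rate when $H$ is smooth and strongly convex, $B$ is bi-Lipschitz with limited curvature, and $R$ is convex. In this paper we determine the optimal linear rate under the same assumptions and with the same oracle calls per iteration. The rate is the root of an explicit equation in the five problem constants. It is attained by a new algorithm, L-FISTA, and we prove a matching lower bound for deterministic methods. Unless $B$ is a scaled isometry, the rate is strictly better than that of Prox-ITEM, which is optimal among methods that only query the gradient of $H\circ B$. For ill-conditioned $B$, the iteration bound is asymptotically half that of Prox-ITEM and at most a quarter that of C-FISTA. For affine $B$, our upper and lower bounds on the objective gap agree within an absolute constant at every iteration.
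\end{abstract}

\section{Introduction}

We study the composite optimization model
\begin{equation}\label{eq:model}
\begin{array}{ll}
\min & F(x):=H(B(x))+R(x)\\
\text{s.t.} & x\in\XX\subseteq\RR^n,
\end{array}
\end{equation}
in which $\XX$ is nonempty, closed and convex, $B:\RR^n\to\RR^m$ is smooth, $H:\RR^m\to\RR$ is smooth and strongly convex, and $R:\RR^n\to\RR$ is convex. The choice $B(x)=x$ gives the additive model treated by FISTA \cite{BT09}. A linear $B$ gives regression models such as the group Lasso.

Garner and Zhang \cite{GZ} describe \eqref{eq:model} by five constants: the curvature bounds $\mu,L$ of $H$, the distortion bounds $\tau,r$ of $B$, and a bound $\xi$ on the curvature of $B$ in the direction of $\nabla H$. Write
\[
\sigma:=\tau\mu-\xi,\qquad \Lambda:=rL+\xi,\qquad \ell:=L-\mu .
\]
Their main theorem \cite[Theorem 1]{GZ} states that if $\sigma>0$, then C-FISTA, started with both of its sequences at $x^0$, satisfies
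\begin{equation}\label{eq:cfista}
F(x^k)-F^*\le(1-\theta)^k\Big(F(x^0)-F^*+\frac\sigma2\|x^0-x^*\|^2\Big),\qquad
\theta=\frac{\sqrt{\sigma(rL-\xi)}}{rL}\le\sqrt{\frac\sigma\Lambda}.
\end{equation}
Here $x^*$ is the minimizer and $F^*=F(x^*)$.

Under these hypotheses $f:=H\circ B$ is $\sigma$-strongly convex with a $\Lambda$-Lipschitz gradient, so later work on the additive model also applies. Ushiyama \cite{U25} gained a factor $\sqrt2$ in the exponent. Upadhyaya {\it et al.}\ \cite{UTDT} extended the triple momentum method \cite{VFL} and the information-theoretic exact method \cite{TD} to the proximal setting. Their algorithms, Prox-TMM and Prox-ITEM, give $\|x^k-x^*\|^2=O(\rho_0^{2k})$ with
\[
\rho_0:=1-\sqrt{\sigma/\Lambda},
\]
and a final proximal gradient step transfers this rate to the objective. By the lower bound of Drori and Taylor \cite[Corollary 3]{DT}, no deterministic method that sees only $f$ and $\nabla f$ has a better dimension-free rate; see \cite{D26} for exact function-value bounds. Van Scoy and Lessard \cite{VL} obtain a faster asymptotic rate when $R=0$ and $f$ is twice continuously differentiable, which is not assumed here.

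For linear $B$, primal-dual methods use $H$ and $B$ separately \cite{CP11,CSR}. Matching upper and lower bounds are known for related models \cite{SCKR,ZCZW}, but they determine the iteration count only up to constant factors and so do not decide whether $\rho_0$ can be beaten.

We show that it can. An iteration of C-FISTA evaluates $B$ at a point $y$, evaluates $\nabla H$ at $B(y)$, and multiplies the result by the transposed Jacobian of $B$ at $y$. We make the same three calls, but give the last two different arguments. The objective gap then decays like $\rho^{2k}$, where $\rho\in(0,1)$ is the unique solution of
\begin{equation}\label{eq:rate}
\boxed{\;(\tau\mu-\xi)\Big(\frac{1+\rho}{1-\rho}\Big)^2=rL+\xi+\tau(L-\mu)\,\frac{2+\rho}{2-\rho}.\;}
\end{equation}

\subsection{Main Contributions}

Our first contribution is the algorithm L-FISTA (leapfrog FISTA). For affine $B$, Theorem \ref{thm:affine} proves
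\[
F(x^k)-F^*\le52\,\rho^{2k}\big(F(x^0)-F^*\big)
\]
for all $k$ and all starting points. We always have $\rho\le\rho_0\le1-\theta$, and $\rho<\rho_0$ whenever $r>\tau$. Table \ref{tab} compares the rates.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Method & Factor per iteration & Iterations divided by $\ln(1/\varepsilon)$\\ \hline
C-FISTA \cite{GZ} & $1-\theta$ & $1/\theta\ge\sqrt{\Lambda/\sigma}$\\
Prox-ITEM, Prox-TMM \cite{UTDT} & $\rho_0^2$ & $\frac12\sqrt{\Lambda/\sigma}$\\
This paper (upper and lower bound) & $\rho^2$ & $\frac14\sqrt{(\Lambda+3\tau\ell)/\sigma}$\\ \hline
\end{tabular}
\caption{Guarantees for reaching objective gap $\varepsilon$. The last column is the leading term as $\Lambda/\sigma\to\infty$. Note that $\tau\ell/\Lambda\le\tau/r$.}\label{tab}
\end{table}

Our second contribution covers nonlinear $B$. Under the hypotheses of \cite[Theorem 1]{GZ}, a safeguarded L-FISTA converges from every starting point with gap $O(\bar\rho^{2k})$ for every $\bar\rho>\rho$ (Theorem \ref{thm:nonlinear}). The gap is $O(\rho^{2k})$ if the second derivative of $B$ is H\"older continuous. The safeguard needs no further problem constants, and all of its oracle calls are counted. The prefactor is dimension-free but no longer absolute.

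Our third contribution is a lower bound (Theorem \ref{thm:lower}). Every deterministic method that makes these oracle calls for $N$ iterations has gap at least $\frac13\rho^{2N}(F(x^0)-F^*)$ on some instance. Thus \eqref{eq:rate} gives the exact dimension-free rate.

\subsection{Organization of the Paper}

Section \ref{sec:alg} states the assumptions and the algorithm, derives its energy estimate, and settles the affine case. Section \ref{sec:nonlinear} treats nonlinear maps, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:concl} lists some remaining questions.

\section{A Leapfrog Composite Optimization Algorithm}\label{sec:alg}

Let $J(x)$ denote the Jacobian of $B$, and let
\[
\Prox_{\gamma R}(a):=\arg\min_{x\in\XX}\Big\{\gamma R(x)+\frac12\|x-a\|^2\Big\}.
\]
After restricting $B$ and $R$ to the span of $\XX$, we may take this span to be $\RR^n$. We use the assumptions of \cite{GZ} in the following form.
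\begin{itemize}
\item[{\bf(A0)}] $H$ is $\mu$-strongly convex and $\nabla H$ is $L$-Lipschitz, where $0<\mu<L$.
\item[{\bf(A1)}] $B$ is $C^1$ with $\|J(x)\|^2\le r$ for all $x$, and $B$ is $C^2$ on a neighborhood of $\XX$.
\item[{\bf(A2)}] $\|B(x)-B(y)\|^2\ge\tau\|x-y\|^2$ for all $x,y$, where $\tau>0$.
\item[{\bf(A3)}] $|\nabla H(B(y))^\top(J(x)-J(y))(x-y)|\le\xi\|x-y\|^2$ for all $x,y$.
\end{itemize}
Throughout, $\sigma=\tau\mu-\xi>0$. With $\rho$ from \eqref{eq:rate}, define
\[
c:=\frac{\Lambda}{(1+\rho)^2},\qquad \gamma:=\frac1{c(1-\rho^2)},\qquad V(u):=\frac{Lu-\nabla H(u)}{\ell}.
\]
By (A0), the map $V$ is $1$-Lipschitz.

\begin{algorithm}[h]
\caption{L-FISTA}\label{alg:main}
\textbf{Input:} Constants $\mu,L,\tau,r,\xi$ and a point $x^0\in\XX$.

\textbf{Step 0.} Set $y^0=y^{-1}:=x^0$, $\;v^{-1}=p^{-1}=p^{-2}:=V(B(x^0))$ and $k:=0$.

\textbf{Step 1.} In $\RR^m$, compute
\begin{align*}
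u^k&:=\frac{B(y^k)+\rho B(y^{k-1})}{1+\rho}+\rho^2\big(v^{k-1}+p^{k-1}-2p^{k-2}\big), & v^k&:=V(u^k),\\
p^k&:=v^k+\rho^2\big(p^{k-2}-v^{k-1}\big), & w^k&:=LB(y^k)-\ell\,\frac{p^k+\rho p^{k-1}}{1+\rho}.
\end{align*}

\textbf{Step 2.} In $\RR^n$, compute
\begin{gather*}
z^{k+1}:=\Prox_{\gamma R}\Big(y^k+\frac{2\rho^2}{1-\rho^2}(y^k-y^{k-1})-\gamma J(y^k)^\top w^k\Big),\\
y^{k+1}:=\rho^2y^{k-1}+(1-\rho^2)z^{k+1},\qquad x^{k+1}:=\rho^2x^k+(1-\rho^2)z^{k+1}.
\end{gather*}

\textbf{Step 3.} Increase $k$ by one and go to Step 1.
\end{algorithm}

Each iteration uses one new value of $B$, one gradient of $H$, one product with $J(y^k)^\top$ and one proximal step. Step 0 costs nothing extra because $u^0=B(x^0)$. All of $x^k,y^k,z^k$ lie in $\XX$. Let $\iota_\XX$ be the indicator function of $\XX$. The optimality condition of the proximal step is
\begin{equation}\label{eq:hb}
c\big(y^{k+1}-(1+\rho^2)y^k+\rho^2y^{k-1}\big)+J(y^k)^\top w^k+s^{k+1}=0,\qquad s^{k+1}\in\partial(R+\iota_\XX)(z^{k+1}).
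\end{equation}
So $y^k$ follows a heavy-ball recursion \cite{P64} in which $w^k$ replaces $\nabla H(B(y^k))$. Averaging the proximal outputs follows Auslender and Teboulle \cite{AT}.

\subsection{Discussion of the Assumptions and the Rate}

In \cite{GZ}, $r$ is defined through the Lipschitz constants of the components of $B$, and it is used only through the bound in (A1). Our upper bounds hold for that value and for any smaller valid one. If $L=\mu$, any larger $L$ may be used.

Integrating (A3) along a segment gives
\[
|\ip{\nabla H(B(y))}{B(x)-B(y)-J(y)(x-y)}|\le\frac\xi2\|x-y\|^2 .
\]
Together with (A0)--(A2), this yields
\begin{equation}\label{eq:sc}
\frac\sigma2\|x-y\|^2\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le\frac\Lambda2\|x-y\|^2 .
\end{equation}
Hence $f$ is $\sigma$-strongly convex, $\nabla f$ is $\Lambda$-Lipschitz, and $x^*$ exists and is unique.

Equation \eqref{eq:rate} is equivalent to
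\begin{equation}\label{eq:rate2}
\sigma=\tau\ell\,\frac{(1-\rho)^2}{\rho(2-\rho)}+\big(L(r-\tau)+2\xi\big)\frac{(1-\rho)^2}{4\rho},
\end{equation}
as one sees by multiplying \eqref{eq:rate2} by $4\rho/(1-\rho)^2$ and adding $\sigma$. The right side of \eqref{eq:rate2} decreases strictly from $+\infty$ to $0$ on $(0,1)$. So $\rho$ is well defined and depends continuously on the constants. The two coefficients in \eqref{eq:rate2} sum to $\Lambda-\sigma$, and $\rho(2-\rho)<4\rho$. Therefore
\[
\frac{\sqrt\Lambda-\sqrt\sigma}{\sqrt\Lambda+\sqrt\sigma}<\rho\le\rho_0,
\]
with equality on the right exactly when $r=\tau$ and $\xi=0$.

\subsubsection{Example Models}
\begin{itemize}
\item If $B(x)=x$, then $\rho=1-\sqrt{\mu/L}$, the known rate of \cite{VFL,UTDT}.
\item Let $B(x)=Ax$ with $A$ of full column rank. Then $\xi=0$, and $\tau,r$ are the extreme eigenvalues of $A^\top A$. For instance, $R$ may be a group Lasso penalty and $H$ an asymmetric least squares loss, which is not twice differentiable. If $L/\mu=10$ and $r/\tau=100$, the three factors in Table \ref{tab} are about $0.968$, $0.938$ and $0.883$.
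\end{itemize}

\subsection{L-FISTA Convergence Analysis}

\begin{theorem}\label{thm:affine}
Suppose (A0)--(A3) hold with $\tau\mu>\xi$, and $B$ is affine. Then for every $x^0\in\XX$ and $k\ge0$, L-FISTA satisfies
\[
F(x^k)-F^*\le52\,\rho^{2k}\big(F(x^0)-F^*\big).
\]
\end{theorem}

The proof rests on two lemmas. We establish them for general $B$, since Section \ref{sec:nonlinear} needs them too. Set
\[
A:=J(x^*),\qquad w^*:=\nabla H(B(x^*)),\qquad s^*:=-A^\top w^*,\qquad Q:=\sum_{i=1}^m w_i^*\nabla^2B_i(x^*).
\]
Then $s^*\in\partial(R+\iota_\XX)(x^*)$. By (A1), and by (A2) and (A3) with $y=x^*$ and $x\to x^*$,
\begin{equation}\label{eq:AQ}
\tau I\preceq A^\top A\preceq rI,\qquad -\xi I\preceq Q\preceq\xi I .
\end{equation}

A tilde denotes the deviation from the value at the solution. That is, we subtract $x^*$ from $x,y,z$; $B(x^*)$ from $u$; $V(B(x^*))$ from $v,p$; $w^*$ from $w$; and $s^*$ from $s$. Define
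\[
D(x):=R(x)-R(x^*)-\ip{s^*}{\tilde x},\qquad
H_0(a):=H(B(x^*)+a)-H(B(x^*))-\ip{w^*}{a}-\frac\mu2\|a\|^2 .
\]
The function $D$ is convex and nonnegative on $\XX$. The function $H_0$ is convex and nonnegative, vanishes at $0$, and has an $\ell$-Lipschitz gradient. Hence $H_0^*-\frac1{2\ell}\|\cdot\|^2$ is convex, and $H_0$ is a Moreau envelope of its conjugate $h$ (see \cite[Theorem 18.15]{BC}):
\begin{equation}\label{eq:moreau}
H_0(a)=\min_v\Big\{h(v)+\frac\ell2\|a-v\|^2\Big\},\qquad\text{attained at } v=a-\nabla H_0(a)/\ell .
\end{equation}
It follows that $h\ge H_0\ge0$ and $h(0)=0$. For $a=\tilde u^k$ the minimizer is $\tilde v^k$, so
\[
g^k:=\ell(\tilde u^k-\tilde v^k)\in\partial h(\tilde v^k).
\]

Let $K:=LA^\top A+Q-c(1+\rho^2)I$ and $\pi(y):=B(y)-B(x^*)-A\tilde y$. Step 1 and \eqref{eq:hb} become the coupled recursions
\begin{align}
\ell\big(\tilde p^k-\rho^2\tilde p^{k-1}+\rho^2\tilde p^{k-2}\big)-\frac{\ell}{1+\rho}A\big(\tilde y^k+\rho\tilde y^{k-1}\big)&=\zeta^k-g^k,\label{eq:prec}\\
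c\big(\tilde y^{k+1}+\rho^2\tilde y^{k-1}\big)+K\tilde y^k-\frac{\ell}{1+\rho}A^\top\big(\tilde p^k+\rho\tilde p^{k-1}\big)&=\chi^k-\tilde s^{k+1},\label{eq:yrec}
\end{align}
with remainders
\[
\zeta^k:=\frac{\ell}{1+\rho}\big(\pi(y^k)+\rho\pi(y^{k-1})\big),\qquad
\chi^k:=Q\tilde y^k-(J(y^k)-A)^\top w^k-LA^\top\pi(y^k).
\]
For affine $B$, we have $Q=0$ and both remainders vanish. With these recursions we associate the quadratic form
\begin{align*}
\EE(y,y',p,p'):={}&c\|y\|^2+\ip{Ky}{y'}+c\rho^2\|y'\|^2+\rho\ell\big(\|p\|^2-\rho^2\ip p{p'}+\rho^2\|p'\|^2\big)\\
&-\frac\ell{1+\rho}\ip{p+\rho p'}{A(y+\rho y')}.
\end{align*}
The rate equation is what makes this form nonnegative.

\begin{lemma}\label{lem:psd}
Let $\ell':=\dfrac{4\ell}{(2-\rho)(1+\rho)^2}$, $\;\vartheta:=\dfrac{\rho(2-\rho)(1+\rho)}2$, and
\[
\EE_+(y,p):=\ell'\|Ay-\vartheta p\|^2+(L-\ell')\|Ay\|^2+\ip{y}{Qy}-c(1-\rho)^2\|y\|^2 .
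\]
Then $\EE_+\ge0$ and $4\rho\,\EE(y,y',p,p')\ge\EE_+(y+\rho y',p+\rho p')$. In particular, $\sqrt\EE$ and $\sqrt{\EE_+}$ are seminorms.
\end{lemma}

\begin{proof}
The identity $4-(2-\rho)(1+\rho)^2=(1-\rho)^2(2+\rho)$ and \eqref{eq:rate} give
\begin{equation}\label{eq:ellprime}
\ell'-\ell=\ell\Big(\frac{1-\rho}{1+\rho}\Big)^2\frac{2+\rho}{2-\rho},\qquad \sigma=c(1-\rho)^2+\tau(\ell'-\ell).
\end{equation}
Thus $\tau(L-\ell')=\xi+c(1-\rho)^2>0$, and $\EE_+\ge0$ follows from \eqref{eq:AQ}.

Put $y_\pm=y\pm\rho y'$ and $p_\pm=p\pm\rho p'$. Then
\begin{gather*}
\|y\|^2+\rho^2\|y'\|^2=\tfrac12\big(\|y_+\|^2+\|y_-\|^2\big),\qquad
4\rho\ip{Ky}{y'}=\ip{Ky_+}{y_+}-\ip{Ky_-}{y_-},\\
\|p\|^2-\rho^2\ip p{p'}+\rho^2\|p'\|^2=\tfrac{2-\rho}4\|p_+\|^2+\tfrac{2+\rho}4\|p_-\|^2 .
\end{gather*}
Since $\ell'\vartheta^2=\rho^2(2-\rho)\ell$, $\;2\ell'\vartheta=4\rho\ell/(1+\rho)$ and $c(1+\rho)^2=\Lambda$, substitution gives
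\[
4\rho\,\EE=\EE_+(y_+,p_+)+\ip{y_-}{(\Lambda I-LA^\top A-Q)y_-}+\rho^2(2+\rho)\ell\|p_-\|^2 .
\]
The last two terms are nonnegative by \eqref{eq:AQ}.
\end{proof}

Define the states before and after Step 1, and their energies $W_k,\widehat W_k\ge0$, by
\begin{align*}
S_k&:=(\tilde y^k,\tilde y^{k-1},\tilde p^{k-1},\tilde p^{k-2}), & W_k^2&:=\EE(S_k)+\rho h(\tilde v^{k-1}),\\
\widehat S_k&:=(\rho^2\tilde y^{k-1},\tilde y^k,\tilde p^k,\tilde p^{k-1}), & \widehat W_k^2&:=\EE(\widehat S_k)+\rho h(\tilde v^k).
\end{align*}
The updates of the algorithm give
\begin{equation}\label{eq:d}
\begin{aligned}
d_p^k&:=\tilde p^k-\rho^2\tilde p^{k-2}=\tilde v^k-\rho^2\tilde v^{k-1},\\
d_y^k&:=\tilde y^{k+1}-\rho^2\tilde y^{k-1}=\tilde x^{k+1}-\rho^2\tilde x^k=(1-\rho^2)\tilde z^{k+1}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:energy}
For all $k\ge0$,
\begin{align}
\widehat W_k^2&\le\rho^2W_k^2+\rho\ip{d_p^k}{\zeta^k}, & \sqrt{\rho\ell}\,\|d_p^k\|&\le\widehat W_k+\rho W_k,\label{eq:half1}\\
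W_{k+1}^2+(1-\rho^2)D(z^{k+1})&\le\widehat W_k^2+\ip{d_y^k}{\chi^k}, & \sqrt c\,\|d_y^k\|&\le W_{k+1}+\widehat W_k.\label{eq:half2}
\end{align}
\end{lemma}

\begin{proof}
The definition of $\EE$ shows that $\EE(\rho^2y',y,\rho^2p',p)=\rho^2\EE(y,y',p,p')$. Hence the state
\[
S_k':=(\rho^2\tilde y^{k-1},\tilde y^k,\rho^2\tilde p^{k-2},\tilde p^{k-1})
\]
has $\EE(S_k')=\rho^2\EE(S_k)$. Moreover $\widehat S_k-S_k'=(0,0,d_p^k,0)$ and $S_{k+1}-\widehat S_k=(d_y^k,0,0,0)$. The triangle inequality for $\sqrt\EE$ gives the two bounds on the right.

The increment of a quadratic function is the inner product of the displacement with the gradient at the midpoint. For the two displacements above, the relevant partial gradients are $\rho$ times the left side of \eqref{eq:prec} and the left side of \eqref{eq:yrec}. Therefore
\[
\EE(\widehat S_k)-\rho^2\EE(S_k)=\rho\ip{d_p^k}{\zeta^k-g^k},\qquad
\EE(S_{k+1})-\EE(\widehat S_k)=\ip{d_y^k}{\chi^k-\tilde s^{k+1}}.
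\]
Because $g^k\in\partial h(\tilde v^k)$ and $h(0)=0$,
\begin{equation}\label{eq:zf}
\ip{g^k}{d_p^k}=\rho^2\ip{g^k}{\tilde v^k-\tilde v^{k-1}}+(1-\rho^2)\ip{g^k}{\tilde v^k}\ge h(\tilde v^k)-\rho^2h(\tilde v^{k-1}).
\end{equation}
Similarly, $\ip{\tilde s^{k+1}}{\tilde z^{k+1}}\ge D(z^{k+1})$. The two bounds on the left follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
Since $B$ is affine,
\begin{equation}\label{eq:gap}
F(x)-F^*=\frac\mu2\|A\tilde x\|^2+H_0(A\tilde x)+D(x).
\end{equation}
Let $E_k:=3\rho^{2k}(F(x^0)-F^*)$.

We first bound the energy. Write $u=\tilde u^0=A\tilde x^0$ and $v=\tilde v^0=\tilde v^{-1}$. By \eqref{eq:rate2}, $(1-\rho)^2\ell\le\mu$. Thus
\begin{align*}
\EE(S_0)&=L\|u\|^2-(1+\rho)\ell\ip uv+\rho\ell\|v\|^2\\
&=\mu\|u\|^2+\rho\ell\|u-v\|^2+(1-\rho)\ell\ip{u-v}{u}\le\tfrac32\mu\|u\|^2+\tfrac32\ell\|u-v\|^2 .
\end{align*}
By \eqref{eq:moreau} and \eqref{eq:gap}, $W_0^2+D(x^0)\le E_0$. Convexity gives $D(x^{k+1})\le\rho^2D(x^k)+(1-\rho^2)D(z^{k+1})$. Lemma \ref{lem:energy} with zero remainders then yields
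\begin{equation}\label{eq:decay}
W_k^2+D(x^k)\le E_k,\qquad \sqrt c\,\|d_y^k\|\le2\sqrt{E_{k+1}}\qquad(k\ge0).
\end{equation}

Next we show that
\begin{equation}\label{eq:dist}
\sqrt c\,(1-\rho)\|\tilde x^k\|\le2\sqrt{E_k}.
\end{equation}
For $k=0$ this follows from $c(1-\rho)^2\le\sigma$ and strong convexity. If it holds for $k$, then \eqref{eq:d} and \eqref{eq:decay} bound the left side for $k+1$ by $2\rho^2\sqrt{E_k}+2(1-\rho)\sqrt{E_{k+1}}=2\sqrt{E_{k+1}}$.

We also need a bound in the seminorm $|\cdot|:=\sqrt{\EE_+}$. Put
\[
\Xi_k:=(\tilde x^k,\tilde v^{k-1}),\qquad \Pi_k:=(\tilde y^k+\rho\tilde y^{k-1},\,\tilde p^{k-1}+\rho\tilde p^{k-2}).
\]
Lemma \ref{lem:psd} and \eqref{eq:decay} give $|\Pi_k|\le2\sqrt{E_k}$. By \eqref{eq:d}, $\Xi_{k+1}-\rho^2\Xi_k=\Pi_{k+1}-\rho\Pi_k$. Hence
\[
\Xi_{k+1}-\Pi_{k+1}=\rho^2(\Xi_k-\Pi_k)-\rho(1-\rho)\Pi_k,\qquad \Xi_0-\Pi_0=-\frac\rho{1+\rho}\Pi_0 .
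\]
Induction gives $|\Xi_k-\Pi_k|\le2\sqrt{E_k}$, and so $\EE_+(\Xi_k)\le16E_k$.

Finally, $0<\vartheta\le\min\{1,9\rho/8\}$, so $h(\vartheta\tilde v^{k-1})\le\vartheta h(\tilde v^{k-1})\le\frac98\rho h(\tilde v^{k-1})$. By \eqref{eq:ellprime}, $0\le r(\ell'-\ell)\le3c(1-\rho)^2$. We use the point $\vartheta\tilde v^{k-1}$ in \eqref{eq:moreau} and write $\mu=(L-\ell')+(\ell'-\ell)$ to get
\begin{align*}
2\big(F(x^k)-F^*\big)&\le\mu\|A\tilde x^k\|^2+\ell\|A\tilde x^k-\vartheta\tilde v^{k-1}\|^2+\tfrac94\big(\rho h(\tilde v^{k-1})+D(x^k)\big)\\
&\le\EE_+(\Xi_k)+4c(1-\rho)^2\|\tilde x^k\|^2+\tfrac94E_k\\
&\le\big(16+16+\tfrac94\big)E_k ,
\end{align*}
where the last line uses \eqref{eq:dist}. Since $\frac32\cdot\frac{137}4<52$, the theorem follows.
\end{proof}

\begin{remark}
Inequality \eqref{eq:zf} is the weighted off-by-one inequality of Lessard, Recht and Packard \cite{LRP}, which also underlies \cite{VFL}. Multiplying a three-term recursion by a centered difference is the classical energy method for the leapfrog scheme. The coupling \eqref{eq:prec}--\eqref{eq:yrec} is designed so that the two arguments can be used together.
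\end{remark}

\section{Global Convergence for Nonlinear Inner Maps}\label{sec:nonlinear}

For nonlinear $B$, the remainders $\zeta^k$ and $\chi^k$ are small only near $x^*$. We therefore monitor a residual and fall back on a slower method when it is too large. Safeguards of this kind are common for fixed-point iterations; see, e.g., \cite{TP}.

Our residual uses only vectors that have already been computed:
\begin{align*}
\delta_k:={}&\Lambda\|z^{k+1}-y^k\|+\ell\sqrt r\Big(\|B(y^k)-u^k\|+\Big\|v^k-\frac{p^k+\rho p^{k-1}}{1+\rho}\Big\|\Big)\\
&+c\|y^{k+1}-(1+\rho^2)y^k+\rho^2y^{k-1}\|.
\end{align*}
By \eqref{eq:sc}, the Lipschitz property of $V$, and \eqref{eq:hb}, its three terms bound the norms of
\[
\nabla f(z^{k+1})-\nabla f(y^k),\qquad \nabla f(y^k)-J(y^k)^\top w^k,\qquad J(y^k)^\top w^k+s^{k+1},
\]
respectively. These vectors sum to a subgradient of $F+\iota_\XX$ at $z^{k+1}$. Strong convexity gives
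\begin{equation}\label{eq:cert}
\|z^{k+1}-x^*\|\le\delta_k/\sigma,\qquad F(z^{k+1})-F^*\le\delta_k^2/(2\sigma).
\end{equation}

The {\it fallback method} is Algorithm \ref{alg:main} with $(H,B)$ replaced by $(f,\mathrm{id})$ and $(\mu,L,\tau,r,\xi)$ replaced by $(\sigma,\Lambda,1,1,0)$. Each of its iterations makes the same calls as an iteration of C-FISTA. By Theorem \ref{thm:affine}, $i$ such iterations multiply the objective gap by at most $52\rho_0^{2i}$.

\begin{algorithm}[h]
\caption{Safeguarded L-FISTA}\label{alg:safe}
\textbf{Input:} Constants $\mu,L,\tau,r,\xi$, a number $\lambda\in(\rho_0,1)$ and a point $x^0\in\XX$.

\textbf{Step 0.} Set $N:=0$ and $\hat x^0:=x^0$.

\textbf{Step 1 (trial).} Start Algorithm \ref{alg:main} at $\hat x^N$. After each of its iterations $k=0,1,\dots$, increase $N$ by one. If $N=1$, set $\Gamma:=\delta_0/\lambda$. Then:
\begin{itemize}
\item if $\delta_k\le\Gamma\lambda^N$, accept: set $\hat x^N:=z^{k+1}$ and continue the trial;
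\item otherwise reject: set $\hat x^N:=\hat x^{N-1}$ and go to Step 2.
\end{itemize}

\textbf{Step 2 (fallback).} Run $N$ iterations of the fallback method from $\hat x^N$, and call its $x$-iterates $\hat x^{N+1},\dots,\hat x^{2N}$. Set $N:=2N$ and go to Step 1.
\end{algorithm}

The counter $N$ includes rejected and fallback iterations. For the analysis only, fix a finite nondecreasing function $\omega\ge0$ with $\omega(t)\to0$ as $t\downarrow0$ such that, for all $y\in\XX$,
\begin{equation}\label{eq:omega}
\|J(y)-A\|\le\omega(\|\tilde y\|),\qquad \|(J(y)-A)^\top w^*-Q\tilde y\|\le\omega(\|\tilde y\|)\,\|\tilde y\| .
\end{equation}
Such a function exists by (A1). If the second derivative of $B$ is $\nu$-H\"older near $x^*$ for some $\nu\in(0,1]$, we can take $\omega(t)=O(t^\nu)$.

\begin{theorem}\label{thm:nonlinear}
Suppose (A0)--(A3) hold with $\tau\mu>\xi$. For every $x^0\in\XX$ and $N\ge1$, Algorithm \ref{alg:safe} satisfies the following bounds.
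\begin{itemize}
\item[(i)] $F(\hat x^N)-F^*\le C\lambda^{2N}\|x^0-x^*\|^2$, where $C$ depends only on $\mu,L,\tau,r,\xi,\lambda$.
\item[(ii)] For every $\bar\rho\in(\rho,1)$,
\[
F(\hat x^N)-F^*\le M\bar\rho^{\,2N}\|x^0-x^*\|^2,
\]
where $M$ depends only on the constants in (i), on $\bar\rho$ and $\omega$, and on an upper bound for $\|x^0-x^*\|$.
\item[(iii)] If $\omega(t)=O(t^\nu)$ as $t\downarrow0$ for some $\nu>0$, then (ii) also holds with $\bar\rho=\rho$.
\end{itemize}
\end{theorem}

In this section $C$ denotes constants as in (i), which may change from line to line. We first show that any geometric decay of the iterates improves to the rate $\rho$.

\begin{lemma}\label{lem:boot}
Let $b>0$ and $\bar\rho\in(\rho,1)$. There is $M$, depending only on $b,\bar\rho,\omega$ and the constants in Theorem \ref{thm:nonlinear}(i), with the following property. If a run of Algorithm \ref{alg:main} has $\|\tilde y^j\|\le b\lambda^j$ for $0\le j\le k$, then
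\[
\delta_k\le M\bar\rho^{\,k}\|\tilde y^0\|.
\]
If $\omega(t)=O(t^\nu)$, then also $F(z^{k+1})-F^*\le M\rho^{2k}\|\tilde y^0\|^2$.
\end{lemma}

\begin{proof}
Define
\[
\varepsilon_j:=\sqrt{\rho/\ell}\,\|\zeta^j\|+\|\chi^j\|/\sqrt c,\qquad G_0:=W_0+\|\tilde y^0\|,\qquad G_{j+1}:=\rho G_j+\varepsilon_j .
\]
We have $\|\tilde v^{-1}\|\le\sqrt r\|\tilde y^0\|$ and $h(\tilde v^{-1})\le H_0(\tilde u^0)\le\frac{\ell r}2\|\tilde y^0\|^2$, so $G_0\le C\|\tilde y^0\|$.

In \eqref{eq:half1} and \eqref{eq:half2}, apply the Cauchy--Schwarz inequality and factor the differences of squares. This gives
\[
\widehat W_j\le\rho W_j+\sqrt{\rho/\ell}\,\|\zeta^j\|,\qquad W_{j+1}\le\widehat W_j+\|\chi^j\|/\sqrt c .
\]
By induction, $\rho W_j$, $\widehat W_j$ and $W_{j+1}$ are all at most $G_{j+1}$. Using Lemma \ref{lem:energy} again,
\begin{equation}\label{eq:G}
\|d_p^j\|+\|d_y^j\|\le CG_{j+1},\qquad (1-\rho^2)D(z^{j+1})\le G_{j+1}^2+2G_{j+1}\varepsilon_j\le3G_{j+1}^2 .
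\end{equation}

Let $a_j$ be the largest norm among $\tilde y^j,\tilde y^{j-1},\tilde v^{j-1},\tilde p^{j-1},\tilde p^{j-2}$. Unrolling the recursions \eqref{eq:d} and using \eqref{eq:G}, we obtain
\begin{equation}\label{eq:a}
a_j\le C\sum_{i=0}^j\rho^{j-i}G_i .
\end{equation}
Since $B$ and $V$ are Lipschitz, $\tilde u^j,\tilde v^j,\tilde p^j,\tilde w^j$ have norms at most $Ca_j$, and $\delta_j\le C(a_j+a_{j+1})$. Integrating the first bound in \eqref{eq:omega} gives $\|\pi(y)\|\le\omega(\|\tilde y\|)\|\tilde y\|$ on $\XX$. Writing $w^j=w^*+\tilde w^j$ in $\chi^j$ and using \eqref{eq:omega}, we conclude that
\begin{equation}\label{eq:eps}
\varepsilon_j\le C\omega_ja_j\quad(0\le j\le k),\qquad\text{where }\omega_j:=\omega(b\lambda^{j-1}).
\end{equation}

Let $M_j:=\max_{i\le j}\bar\rho^{-i}G_i$. By \eqref{eq:a}, $a_j\le C\bar\rho^{\,j}M_j/(\bar\rho-\rho)$. Hence \eqref{eq:eps} gives
\[
M_{j+1}\le M_j\max\Big\{1,\ \frac1{\bar\rho}\Big(\rho+\frac{C\omega_j}{\bar\rho-\rho}\Big)\Big\}\qquad(0\le j\le k).
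\]
As $\omega_j\to0$, only finitely many of these factors exceed one. So $M_{k+1}$ is at most $G_0$ times a constant independent of $k$, and the bound on $\delta_k$ follows.

For the last claim, $\rho^{j-i}G_i\le G_j$, so \eqref{eq:a} gives $a_j\le C(j+1)G_j$. Thus $G_{j+1}\le\rho(1+C(j+1)\omega_j)G_j$ for $j\le k$. If $\omega(t)=O(t^\nu)$, then $\sum_j(j+1)\omega_j<\infty$, and $G_{k+1}$ is at most a constant times $\rho^kG_0$. Finally, \eqref{eq:sc} and \eqref{eq:G} give
\[
F(z^{k+1})-F^*\le\frac\Lambda2\|\tilde z^{k+1}\|^2+D(z^{k+1})\le CG_{k+1}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
In the first iteration, $w^0=\nabla H(B(x^0))$ and $z^1=\Prox_{\gamma R}(x^0-\gamma\nabla f(x^0))$. Also $\delta_0=(\Lambda+1/\gamma)\|z^1-x^0\|$. The proximal gradient map is Lipschitz and fixes $x^*$. Together with \eqref{eq:cert}, this gives
\begin{equation}\label{eq:Gamma}
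C^{-1}\|x^0-x^*\|\le\Gamma\le C\|x^0-x^*\|.
\end{equation}
If $x^0=x^*$, all iterates equal $x^*$. So assume $\Gamma>0$, and set
\[
\Delta_N:=\frac{F(\hat x^N)-F^*}{\Gamma^2\lambda^{2N}},\qquad \eta:=\rho_0/\lambda<1 .
\]

By \eqref{eq:cert}, $\Delta_N\le1/(2\sigma)$ after every accepted iteration, including $N=1$. Let $N_1<N_2<\cdots$ be the rejection times. They satisfy $N_j\ge2^j$, and the fallback guarantee gives
\begin{equation}\label{eq:fall}
\Delta_{N_j+i}\le52\lambda^{-2}\eta^{2i}\Delta_{N_j-1}\qquad(0\le i\le N_j).
\end{equation}
The index $N_{j+1}-1$ either belongs to an accepted iteration or equals $2N_j$. Consequently
\[
\Delta_{N_j-1}\le\frac1{2\sigma}\prod_{i\ge1}\max\big\{1,\,52\lambda^{-2}\eta^{2^{i+1}}\big\}\le C
\]
for every $j$. By \eqref{eq:fall}, $\Delta_N\le C$ for all $N\ge1$. With \eqref{eq:Gamma}, this proves (i).

Now consider a trial that starts when the counter equals $T$, so $T=0$ or $T=2N_j$. By \eqref{eq:Gamma} in the first case and \eqref{eq:fall} in the second, its starting point satisfies
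\begin{equation}\label{eq:start}
\|\tilde y^0\|\le C\Gamma\lambda^T\eta^{T/2}.
\end{equation}
Suppose that its iteration $k$ is executed. The earlier ones were accepted, so $\|\tilde z^j\|\le\Gamma\lambda^j/\sigma$ for $1\le j\le k$. Since $\rho<\lambda$, the recursion for $y^j$ gives $\|\tilde y^j\|\le C\Gamma\lambda^j$ for $0\le j\le k$. Thus Lemma \ref{lem:boot} applies to every executed iteration of every trial, with the same $b$.

Use the lemma first with the rate $\rho_1:=(\rho+\lambda)/2$. By \eqref{eq:start}, a rejection at iteration $k$ requires
\[
\Gamma\lambda^{T+k+1}<\delta_k\le CM\rho_1^k\,\Gamma\lambda^T\eta^{T/2},\qquad\text{and hence}\qquad \lambda<CM(\rho_1/\lambda)^k\eta^{T/2}.
\]
This bounds both $T$ and $k$. So some trial is never rejected, and it starts by a time $T_*$ that depends only on the quantities allowed in (ii).

During that trial, Lemma \ref{lem:boot} with \eqref{eq:cert}, \eqref{eq:Gamma} and \eqref{eq:start} gives (ii) and (iii), after $M$ is multiplied by $\rho^{-2(T_*+1)}$. For $N\le T_*$, both statements follow from (i) by enlarging $M$.
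\end{proof}

\begin{remark}
The algorithm does not use $\omega$ or $\bar\rho$, so $\limsup_{N}(F(\hat x^N)-F^*)^{1/N}\le\rho^2$ on every instance. If we choose $\lambda<\sqrt{\rho_0}$, then $\lambda^2<1-\theta$. In that case even bound (i), which does not involve $\omega$, has a better rate than \eqref{eq:cfista}.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

A {\it round} consists of three calls, in this order:
\begin{enumerate}
\item choose $y\in\RR^n$ and receive $B(y)$;
\item choose $u\in\RR^m$ and receive $H(u)$ and $\nabla H(u)$;
\item choose $w\in\RR^m$ and receive $J(y)^\top w$.
\end{enumerate}
A deterministic method knows $R$, $\XX$ and the five constants. Its queries and output may be arbitrary functions of the earlier answers. An iteration of C-FISTA, of Prox-ITEM applied to $f$, or of either algorithm above uses one round.

If $r=\tau$, then $B$ is a scaled isometry and hence affine, so one can take $\xi=0$. We therefore assume that $r>\tau$ whenever $\xi>0$.

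\begin{theorem}\label{thm:lower}
Let $0<\mu<L$, $0<\tau\le r$ and $0\le\xi<\tau\mu$, with $r>\tau$ if $\xi>0$. For every $N\ge1$ there are dimensions $n,m$ with the following property. For every deterministic method using $N$ rounds, there is an instance satisfying (A0)--(A3), with $R=0$, $\XX=\RR^n$ and $x^0=0$, on which the output $\hat x$ obeys
\[
F(\hat x)-F^*\ge\frac13\,\rho^{2N}\big(F(x^0)-F^*\big).
\]
The map $B$ is $C^\infty$ with a Lipschitz Jacobian, and it is affine if $\xi=0$. Moreover, $1\le\|x^0-x^*\|^2\le(1-\rho^2)^{-1}$, and \eqref{eq:omega} holds with $\omega(t)=3\xi t$.
\end{theorem}

The last two bounds do not depend on $N$. Hence no such method can satisfy Theorem \ref{thm:nonlinear}(iii) with a rate smaller than $\rho$.

The instance has one part for each term of \eqref{eq:rate2}. One part is the classical tridiagonal quadratic \cite{N04}. The other is a nonquadratic chain function of the kind found by Drori and Taylor \cite{DT}, for which we give a short direct construction. Let $\ZZ_k:=\operatorname{span}\{e_1,\dots,e_k\}\subseteq\RR^d$, with $\ZZ_0=\{0\}$.

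\begin{lemma}\label{lem:chain}
Let $\varrho\in(0,1)$, $\alpha:=\frac{(1-\varrho)^2}{\varrho(2-\varrho)}$ and $q:=(1,\varrho,\dots,\varrho^{d-1})^\top$. There is a convex function $\Phi:\RR^d\to\RR$ with a $1$-Lipschitz gradient such that $\nabla\Phi(q)=-\alpha q$, $\;\nabla\Phi(\ZZ_k)\subseteq\ZZ_{k+1}$ for $0\le k<d$, and
\[
\Phi(0)-\Phi(q)+\ip{\nabla\Phi(q)}{q}\le\alpha\Big(\frac1{1-\varrho}-\|q\|^2\Big).
\]
\end{lemma}

\begin{proof}
Define
\[
\mathcal K:=\Big\{g\in\RR^d_+:\ \sum_{i\ge j}g_i\le\frac{\alpha q_j}{1-\varrho}\ \text{ for all }j\Big\},\qquad
\Phi(z):=\max_{g\in\mathcal K}\Big\{\ip g{(1+\alpha)q-z}-\frac12\|g\|^2\Big\}.
\]
Then $\Phi$ is convex, and $-\nabla\Phi(z)$ is the projection of $t:=(1+\alpha)q-z$ onto $\mathcal K$. So $\nabla\Phi$ is $1$-Lipschitz. Since $\alpha q\in\mathcal K$, we have $\nabla\Phi(q)=-\alpha q$ and $\Phi(q)=\frac{\alpha^2}2\|q\|^2$. Every $g\in\mathcal K$ has $\ip gq\le\alpha/(1-\varrho)$, so $\Phi(0)\le\frac\alpha{1-\varrho}+\frac{\alpha^2}2\|q\|^2$. This proves the displayed inequality.

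Let $z\in\ZZ_k$, and let $g$ be the projection of $t$. Suppose that $g_j>0$ for some $j\ge k+2$. Moving a small amount from coordinate $j$ to coordinate $k+1$ keeps $g$ in $\mathcal K$. Because $1+\alpha=\alpha/(1-\varrho)^2$,
\[
t_{k+1}-t_j\ge(1+\alpha)(1-\varrho)q_{k+1}=\frac{\alpha q_{k+1}}{1-\varrho}\ge g_{k+1}.
\]
The derivative of $\frac12\|g-t\|^2$ along this move is therefore $(g_{k+1}-g_j)-(t_{k+1}-t_j)\le-g_j<0$. This contradicts the choice of $g$, so $g\in\ZZ_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
{\it Parameters.} For $\eta\in(0,1)$, put
\[
\xi':=(1-\eta)\xi,\qquad r':=\tau+(1-\eta)(r-\tau),\qquad \sigma':=\tau\mu-\xi',\qquad \ell_1:=L(r'-\tau)+2\xi' .
\]
Let $\varrho$ solve \eqref{eq:rate2} with $r',\xi'$ in place of $r,\xi$. With $\alpha$ as in Lemma \ref{lem:chain} and $\beta:=(1-\varrho)^2/(4\varrho)$, this means
\begin{equation}\label{eq:budget}
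\sigma'=\tau\ell\alpha+\ell_1\beta .
\end{equation}
We have $\varrho\le\rho$, and $\varrho\to\rho$ as $\eta\to0$. Since $1+2\rho<3$, we can fix $\eta$ so that
\begin{equation}\label{eq:eta}
\frac{\sigma\varrho^{2N}}{\sigma'(1+2\varrho)}>\frac{\rho^{2N}}3 .
\end{equation}
Below we take $d>N$ large and then $\epsilon\in(0,1]$ small. Let $q$ and $\Phi$ be as in Lemma \ref{lem:chain}.

{\it The instance.} Define $P\in\RR^{d\times d}$ by $(Pz)_j=(z_j-z_{j+1})/2$ for $j<d$ and $(Pz)_d=\sqrt{1-\varrho}\,z_d/2$. The matrix $T:=P^\top P$ is tridiagonal, with diagonal $(1,2,\dots,2,2-\varrho)/4$ and off-diagonal entries $-1/4$. Thus
\begin{equation}\label{eq:T}
0\preceq T\preceq I,\qquad Tq=-\beta q+\frac{1-\varrho}{4\varrho}e_1,\qquad P\ZZ_k\subseteq\ZZ_k,\qquad P^\top\ZZ_k\subseteq\ZZ_{k+1}.
\end{equation}

Choose a smooth, radial, compactly supported $\psi:\RR^d\to[0,1]$ that equals one for $\|z\|\le\|q\|+1$ and satisfies
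\[
2\|z\|\|\nabla\psi(z)\|+\tfrac12\|z\|^2\|\nabla^2\psi(z)\|\le\eta .
\]
For example, take $\psi(z)=\psi_0\big(s\ln\frac{\|z\|}{\|q\|+1}\big)$, where $\psi_0$ is a smooth step from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$ and $s>0$ is small. Set
\[
\phi(z):=\frac{\xi'}2\Big(\psi(z)\ip z{(2T-I)z}-\ip q{(2T-I)q}\Big).
\]
Then $\phi$ and $\nabla\phi$ are bounded, $\phi(q)=0$, and $\|\nabla^2\phi\|\le(1+\eta)\xi'=(1-\eta^2)\xi$. Also $\nabla\phi(z)\in\operatorname{span}\{z,Tz\}$, so $\nabla\phi(\ZZ_k)\subseteq\ZZ_{k+1}$.

Let $n:=d+2N+1$ and $m:=2n+1$. Let $U,U'\in\RR^{n\times d}$ each have orthonormal columns, denoted $U_j$ and $U_j'$, to be chosen later. Write vectors of $\RR^m$ as $(u_1,u_2,u_3)\in\RR^n\times\RR^n\times\RR$. With $b:=\ell_1(1-\varrho)/(4\varrho)$, define
\begin{align*}
B(x)&:=\Big(\sqrt\tau\,x,\ \sqrt{r'-\tau}\,U'PU^\top x,\ \epsilon\,\phi(U^\top x)\Big),\\
H(u)&:=\frac\mu2\|u_1\|^2+\tau\ell\,\Phi\Big(\frac{U^\top u_1}{\sqrt\tau}\Big)-\frac b{\sqrt\tau}\ip{U_1}{u_1}+\frac L2\|u_2\|^2+\frac\mu2u_3^2+\frac{u_3}\epsilon .
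\end{align*}
Assumption (A0) holds block by block, and the first block of $B$ gives (A2). Further,
\[
\|J\|^2\le r'+\epsilon^2\sup\|\nabla\phi\|^2,
\]
and the left side of (A3) is at most $(1+\mu\epsilon^2\sup|\phi|)(1-\eta^2)\xi\|x-y\|^2$. If $\xi=0$, then $\phi=0$. If $\xi>0$, then $r'<r$. In both cases (A1) and (A3) hold for small $\epsilon$.

{\it The minimizer.} The component of $x$ orthogonal to the range of $U$ enters $F$ only through $\frac{\tau\mu}2\|x\|^2$. For $\|z\|\le\|q\|+1$,
\begin{equation}\label{eq:Fz}
F(Uz)=\frac{\sigma'}2\|z\|^2+\tau\ell\,\Phi(z)+\frac{\ell_1}2\ip z{Tz}-bz_1+\frac{\mu\epsilon^2}2\phi(z)^2+\text{const}.
\end{equation}
By Lemma \ref{lem:chain}, \eqref{eq:budget} and \eqref{eq:T}, the gradient vanishes at $z=q$. Since $F$ is strongly convex, $x^*=Uq$, which gives the stated bounds on $\|x^*\|$.

We have $\|J(y)-A\|\le\epsilon\xi\|\tilde y\|$. The last component of $w^*$ is $1/\epsilon$, so
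\[
(J(y)-A)^\top w^*=U\big(\nabla\phi(U^\top y)-\nabla\phi(q)\big).
\]
This equals $Q\tilde y$ when $\|\tilde y\|\le1$, and it always differs from $Q\tilde y$ by at most $2\xi\|\tilde y\|$. Hence \eqref{eq:omega} holds with $\omega(t)=3\xi t$.

Subtract from \eqref{eq:Fz} its linearization at $q$ and evaluate at $z=0$. By Lemma \ref{lem:chain},
\[
F(0)-F^*\le\frac{\sigma'}2\|q\|^2+\tau\ell\alpha\Big(\frac1{1-\varrho}-\|q\|^2\Big)+\frac{\ell_1}2\|Pq\|^2+\frac{\mu\epsilon^2}2\phi(0)^2 .
\]
As $\epsilon\to0$ and then $d\to\infty$, the right side tends to
\begin{equation}\label{eq:init}
\frac{\sigma'/2+\varrho\,\tau\ell\alpha+\varrho\,\ell_1\beta/2}{1-\varrho^2}\le\frac{\sigma'(1+2\varrho)}{2(1-\varrho^2)} .
\end{equation}

{\it The choice of $U$ and $U'$.} We use a resisting oracle \cite{NY}. Let $y^k,u^k,w^k$ be the queries of round $k=1,\dots,N$. We arrange that
\begin{equation}\label{eq:orth}
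U_j\perp y^k,\quad U_j\perp u_1^k,\quad U_j'\perp w_2^k\qquad\text{whenever }j\ge k .
\end{equation}
Under \eqref{eq:orth}, the vectors $U^\top y^k$, $U^\top u_1^k$ and $U'^\top w_2^k$ lie in $\ZZ_{k-1}$. The chain properties of $P$, $\Phi$ and $\phi$ then have three consequences.
\begin{itemize}
\item $B(y^k)$ depends only on the first $k-1$ columns of $U$ and $U'$.
\item $H(u^k)$ and $\nabla H(u^k)$ depend only on the first $k$ columns of $U$.
\item The product
\[
J(y^k)^\top w^k=\sqrt\tau\,w_1^k+\sqrt{r'-\tau}\,UP^\top U'^\top w_2^k+\epsilon w_3^k\,U\nabla\phi(U^\top y^k)
\]
depends only on the first $k$ columns of $U$ and the first $k-1$ columns of $U'$.
\end{itemize}
So we may choose $U_k$ after $u^k$ is announced and $U_k'$ after $w^k$ is announced. After the output is announced, we choose the remaining columns subject to \eqref{eq:orth} and to $U_j\perp\hat x$ for $j>N$. Each column faces at most $(d-1)+(2N+1)<n$ orthogonality constraints, so these choices are possible. All answers agree with the resulting fixed instance.

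By \eqref{eq:sc} and the choice of the last columns,
\[
F(\hat x)-F^*\ge\frac\sigma2\|\hat x-Uq\|^2\ge\frac\sigma2\sum_{j>N}q_j^2=\frac{\sigma(\varrho^{2N}-\varrho^{2d})}{2(1-\varrho^2)} .
\]
Comparing this with \eqref{eq:init} and using the strict inequality \eqref{eq:eta} proves the theorem for large $d$ and small $\epsilon$. These two choices do not depend on the method.
\end{proof}

\begin{remark}
For affine $B$ and $\xi=0$, Theorems \ref{thm:affine} and \ref{thm:lower} place the dimension-free minimax value of $(F(\hat x)-F^*)/(F(x^0)-F^*)$ between $\rho^{2N}/3$ and $52\rho^{2N}$. This holds for all $N\ge1$ and all $0<\mu<L$, $0<\tau\le r$. There is no conflict with \cite{DT}, because $J(y^k)^\top w^k$ is in general not a gradient of $f$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have found the exact linear rate for model \eqref{eq:model} under the assumptions and the per-iteration oracle calls of C-FISTA. It lies between the triple momentum rate, which it equals for isometric $B$, and the Chebyshev rate of quadratic minimization, which it approaches as $r/\tau$ grows. L-FISTA attains it with any convex regularizer and without second derivatives of $H$.

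Several questions remain. Our lower bound concerns deterministic methods in high dimension whose calls are arranged in rounds; it does not cover randomization or other orders of the calls. For nonlinear $B$, we do not know whether the rate $\rho$ can be attained with a prefactor independent of $\omega$. Finally, L-FISTA needs the five problem constants, as C-FISTA does, and an adaptive version would be useful.

\end{document}
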